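# A Short Proof that Transformers Implement Mirror Descent for Latent Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Mixture of Transition Distributions, each token is generated from an earlier token at a random lag, and a predictor must infer the lag weights from its context. D'Angelo and Flammarion (2026) showed that a three-layer transformer performs one step of Mirror Descent on these weights, and that this step matches a Bayesian posterior mean to first order. We give simpler proofs of both results. For the first, we prescribe unnormalized attention weights directly, using a single small parameter, so that the verification consists of three ratios. For the second, we observe that weak evidence acts like one noisy observation of the lag, so the learning rate $1/(m+1)$ follows from Laplace's rule of succession. The proofs also cover zero transition probabilities, give a rate for finite weights, and extend to the true likelihood.

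## 1 Introduction

Explicit constructions are a basic tool for understanding in-context learning. They show that attention can run gradient descent for regression (von Oswald et al., 2023) and count transitions of Markov chains (Nichani et al., 2024).

D'Angelo and Flammarion (2026), henceforth DF, brought this approach to latent mixtures. Their main result, Proposition 3, realizes one step of Mirror Descent (MD) in a single-head, three-layer transformer. Their Theorem 1 relates that step to Bayesian prediction. Each proof takes several pages, although the estimator is only a softmax of an average. This raises a question:

*How much of the network, and of the posterior, does one need to compute?*

Our contributions are as follows.

1. We prove DF's Proposition 3 from a three-row table of weights (Proposition 1).
2. We prove their Theorem 1 by reducing it to a single observation (Theorem 1).
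3. We extend the Bayesian comparison from the linearized likelihood to the true one (Corollary 1).

No result of DF is used. The only external fact needed is that $\mathrm{Dirichlet}(\alpha)$ has mean $\alpha/\sum_g\alpha_g$. Appendix A discusses earlier work.

**Why is this simpler?** The three-stage circuit is DF's, and we simplify its verification. Their proof takes three separate limits, works out the boundary rows of the first attention matrix, and tracks the whole hidden state through block matrices of growing size. Here one formula supplies the attention parameters of every layer, and one limit is taken at the end. Each layer contributes one vector, and the boundary rows are never computed.

For the Bayesian result, the argument itself changes. DF compute two Jacobians, differentiating under the integral and using the Dirichlet covariance matrix. We use $e^t=1+t+O(t^2)$ and the rule of succession.

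## 2 Disentangled Transformers

We use DF's architecture, which builds on Friedman et al. (2023) and Shaw et al. (2018), with one head per layer. Write $[m]=\{1,\dots,m\}$. The input is $y\in[q]^T$, and the initial state at position $i$ is the one-hot vector $x_i\in\mathbb R^q$ of $y_i$.

A layer has a matrix $W$ and, for each offset $k=0,\dots,T-1$, a positional key $r_k$ and a positional value $v_k\in\mathbb R^{d_R}$. Given states $h_i$, it forms

$$
w_{ik}=\exp\big(h_i^\top Wh_{i-k}+h_i^\top r_k\big),\qquad A_{ik}=\frac{w_{ik}}{\sum_{k'=0}^{i-1}w_{ik'}}\qquad(0\le k<i),
$$

and returns the concatenation

$$
h_i'=\Big(h_i,\ \sum_kA_{ik}h_{i-k},\ \sum_kA_{ik}v_k\Big).\tag{1}
$$

The output of the network is a linear function of the final state.

Call $z_i$ a *register* if $z_i=Zh_i$ for a matrix $Z$ that depends on neither $i$ nor $y$. By (1), a register remains a register after a layer, and the layer adds the registers $\sum_kA_{ik}z_{i-k}$ and $\sum_kA_{ik}v_k$. In particular, $x_i$ is always a register.

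**Lemma 1 (Prescribing the weights).** *Let $z_i$ be a register. For any entrywise positive $q\times q$ matrix $P$, numbers $b(k)>0$ and vectors $c_k$, some layer has*

$$
w_{ik}=b(k)\,P(y_{i-k},y_i)\,\exp\langle c_k,z_i\rangle .
$$

*Proof.* Write $x_i=Xh_i$ and $z_i=Zh_i$. Since $\mathbf 1^\top x_i=1$, take $W=X^\top(\log P)^\top X$, with the logarithm entrywise, and $r_k=(\log b(k))X^\top\mathbf 1+Z^\top c_k$. ∎

## 3 Mixtures of Transition Distributions and the One-Step Estimator

**The Model:** Fix a row-stochastic $q\times q$ matrix $\pi$ and an order $m$. Given a probability vector $\lambda\in\mathbb R^m$, the model of Raftery (1985) is

$$
\mathbb P(Y_i=y_i\mid y_1,\dots,y_{i-1},\lambda)=\sum_{g=1}^m\lambda_g\,\pi(y_{i-g},y_i)\qquad(i>m).
$$

Let $n=T-m\ge1$. For $m<i\le T$, define the *responsibilities* $\gamma_i\in\mathbb R^m$ and their average by

$$
S_i=\sum_{g=1}^m\pi(y_{i-g},y_i),\qquad \gamma_i(g)=\frac{\pi(y_{i-g},y_i)}{S_i},\qquad \bar\gamma=\frac1n\sum_{i=m+1}^T\gamma_i .
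$$

Call $y$ *admissible* if every $S_i$ is positive. These are exactly the sequences on which the responsibilities are defined, and they include all sequences of positive probability.

**The Bayes Predictor:** Conditionally on the first $m$ tokens, the log-likelihood is

$$
\ell(\lambda)=\sum_{i=m+1}^T\log\sum_{g=1}^m\lambda_g\,\pi(y_{i-g},y_i).
$$

Let $\mathbb E$ denote expectation under the uniform prior $\mathrm{Dirichlet}(\mathbf 1)$. The posterior mean is $\hat\lambda^{\rm Bayes}=\mathbb E[\lambda e^{\ell(\lambda)}]/\mathbb E[e^{\ell(\lambda)}]$. The next-token law is linear in $\lambda$, so the Bayes prediction of $Y_{T+1}$ is $\sum_g\hat\lambda^{\rm Bayes}_g\pi(y_{T+1-g},\cdot)$.

**Mirror Descent:** An entropic MD step with learning rate $\eta$ multiplies $\lambda_g$ by $\exp(\eta\,\partial_g\ell(\lambda))$ and renormalizes. At the center $\mathbf 1/m$ the gradient is $mn\bar\gamma$. One step from the center therefore gives

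$$
\tilde\lambda=\mathrm{softmax}(\beta\bar\gamma),\qquad\beta=\eta mn.\tag{2}
$$

## 4 Three Averages Implement One Step of Mirror Descent

**Proposition 1 (Transformer implementation).** *Fix $\pi$, $T>m$, $d_R\ge m$, $\beta\in\mathbb R$ and $s\in\{0,1\}$. There are single-head, three-layer disentangled transformers $\mathcal T_\varepsilon$, $0<\varepsilon\le1$, with input dimension $q$, such that uniformly over admissible $y$,*

$$
\mathcal T_\varepsilon(y)_T=\sum_{g=1}^m\tilde\lambda_g\,\pi(y_{T+s-g},\cdot)+O(\varepsilon).\tag{3}
$$

*In the third layer, position $T$ gives attention $\tilde\lambda_g+O(\varepsilon)$ to position $T+s-g$. Both identities become exact as $\varepsilon\to0$.*

This is the sense of exactness in DF's proof, which sends three masking constants to infinity. The case $s=0$ is the formula in their statement. The case $s=1$ is the next-token version, which their displayed third-layer weights compute.

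*Proof.* Let $e_k\in\mathbb R^m$ be the $k$-th basis vector for $k\in[m]$, and $0$ for other $k$. Put

$$
b_N(k)=\begin{cases}1&\text{if }1\le k\le N,\\ \varepsilon&\text{otherwise.}\end{cases}
$$

Take $v_k=e_k$, padded with zeros, in every layer. Lemma 1 provides three successive layers with the following weights.

| Layer | Weight $w_{ik}$ | Register obtained |
|---|---|---|
| 1 | $b_m(k)\,\big(\pi(y_{i-k},y_i)+\varepsilon\big)$ | $u_i=\sum_kA_{ik}\,e_k$ |
| 2 | $b_n(k+1)$ | $z_i=\sum_kA_{ik}\,u_{i-k}$ |
| 3 | $b_m(k+s)\,\exp\langle\beta e_{k+s},z_i\rangle$ | $o_i=\sum_kA_{ik}\,x_{i-k}$ |

The output is $\pi^\top o_i$. No parameter depends on $y$.

**Layer 1, Responsibilities:** For $i>m$, all offsets in $[m]$ are available, and every other offset has weight at most $2\varepsilon$. Since $S_i>0$,

$$
u_i=\frac{\sum_{g=1}^m\big(\pi(y_{i-g},y_i)+\varepsilon\big)e_g}{S_i+O(\varepsilon)}=\gamma_i+O(\varepsilon).
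$$

**Layer 2, Their Average:** From position $T$, the offsets $0,\dots,n-1$ reach exactly the positions $i>m$. Every $u_i$ lies in $[0,1]^m$, so

$$
z_T=\frac{\sum_{i>m}u_i+\varepsilon\sum_{i\le m}u_i}{n+m\varepsilon}=\bar\gamma+O(\varepsilon).
$$

**Layer 3, Prediction:** From position $T$, offset $g-s$ has weight $e^{\beta z_T(g)}$ for each $g\in[m]$. The other $n$ offsets have weight $\varepsilon$. Offset $g-s$ therefore receives attention

$$
\frac{e^{\beta z_T(g)}}{\sum_{g'=1}^me^{\beta z_T(g')}+n\varepsilon}=\tilde\lambda_g+O(\varepsilon),
$$

and the others receive $O(\varepsilon)$. Hence $o_T=\sum_g\tilde\lambda_gx_{T+s-g}+O(\varepsilon)$, and applying $\pi^\top$ gives (3). The error is uniform because there are finitely many sequences. ∎

**Remark (The endpoint $T=m$).** DF write $T\ge m$. At $T=m$ their formula divides by zero and refers to $y_0$, so $T>m$ is its full range. The natural convention at the endpoint is $s=1$ with uniform weights, and the same table with $\beta=0$ realizes it exactly.

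## 5 Why One Step Is Bayesian to First Order

**Weak Evidence as a Single Observation:** Replace $\ell$ by its tangent at the center, and treat its gradient $G\in\mathbb R^m$ there as a variable. The two estimators compared by DF are then

$$
\hat\lambda^{\rm MD}(G;\eta)=\mathrm{softmax}(\eta G),\qquad \hat\lambda^{\rm lin}(G)=\frac{\mathbb E[\lambda\,e^{\langle G,\lambda\rangle}]}{\mathbb E[e^{\langle G,\lambda\rangle}]} .
$$

**Theorem 1 (First-order equivalence).** *For $\eta=1/(m+1)$, these estimators have the same value and derivative at $G=0$. If $m\ge2$, no other $\eta$ has this property.*

The proof is in Appendix B. To first order the likelihood is linear in $\lambda$, as it is for one noisy observation of the lag. The prior contributes $m$ pseudo-counts and the observation contributes one, which explains the denominator $m+1$.

**The True Likelihood:** The same reasoning applies without linearizing $\ell$. Measure the total evidence by $\rho=\sum_{i>m}\|m\gamma_i-\mathbf 1\|_\infty$.

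**Corollary 1 (Distance to the Bayes predictor).** *If $y$ is admissible, $\rho\le1$ and $\beta=mn/(m+1)$, then $\|\tilde\lambda-\hat\lambda^{\rm Bayes}\|_1\le3\rho^2$. For $s=1$, the output of $\mathcal T_\varepsilon$ is within $3\rho^2+O(\varepsilon)$ in $\ell_1$ of the Bayes prediction of $Y_{T+1}$.*

**Scaling of the Learning Rate:** For completeness, DF's computation for their Theorem 2 also takes one line in this notation. With $\Psi(\lambda)=\sum_g\lambda_g\log\lambda_g$, the bound $\|\gamma_i\|_2\le1$ gives

$$
-\nabla^2\ell(\mathbf 1/m)=m^2\sum_{i>m}\gamma_i\gamma_i^\top\preceq m^2n\,I=mn\,\nabla^2\Psi(\mathbf 1/m).
$$

The relative smoothness constant at the center is thus at most $mn$, which implies their bound $m^2n$. The corresponding step size $1/(mn)$ is $\Theta(1/T)$ for fixed $m$.

## 6 Conclusions

DF's transformer can be verified as three successive weighted averages, and its Bayesian interpretation follows from the rule of succession. The shorter arguments recover their results in full and require no positivity assumption on $\pi$. As in their work, the weights depend on $T$ and exactness holds in a limit.

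## A Related Works

**Transformers that infer lags.** DF's proofs are the only earlier proofs of these results that we know. Computing responsibilities with attention scores $\log\pi$ goes back to D'Angelo et al. (2025), as does the plan of extracting, aggregating and selecting. Storing the responsibilities through positional values, which permits a single head, is due to DF. We use all of these ideas. Wei et al. (2026) implement a different estimator, Bayesian model averaging over causal structures, in two layers.

**Programming attention.** Describing a network by the variables it selects and averages follows Weiss et al. (2021). Registers are a version of the routing principle of Yang et al. (2025, Lemma 8.1).

**Estimating mixture weights.** Helmbold et al. (1997) study exponentiated gradient for mixture proportions and relate it to EM by Taylor expansion. Orseau et al. (2017) give Bayesian readings of the corresponding linear update. Lemma 2 below is classical and underlies the quasi-Bayes procedure of Smith and Makov (1978). It is also the one-observation case of the Dirichlet mixture formula in DF's appendix, although their proof of Theorem 1 does not use that formula. Inequality (5) is a standard type of posterior stability estimate; see Sprungk (2020).

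## B First-Order Equivalence from the Rule of Succession

**Lemma 2 (Rule of succession).** *If $a\in\mathbb R^m$ has coordinate sum zero, then*

$$
\mathbb E\big[1+\langle a,\lambda\rangle\big]=1,\qquad \mathbb E\big[(1+\langle a,\lambda\rangle)\,\lambda\big]=\frac1m\Big(\mathbf 1+\frac a{m+1}\Big).\tag{4}
$$

*Proof.* Put $p=(\mathbf 1+a)/m$. Its coordinates sum to one, and $1+\langle a,\lambda\rangle=\sum_gp_g\,m\lambda_g$. Relative to the prior, $m\lambda_g$ is the density of $\mathrm{Dirichlet}(\mathbf 1+e_g)$, which has mass one and mean $(\mathbf 1+e_g)/(m+1)$. Summing with coefficients $p_g$ gives $1$ and $(\mathbf 1+p)/(m+1)$, which is (4). ∎

*Proof of Theorem 1.* Neither estimator changes when a multiple of $\mathbf 1$ is added to $G$. We may therefore replace $G$ by its orthogonal projection $a$ onto the vectors of sum zero. Using $e^t=1+t+O(t^2)$ and (4),

$$
\hat\lambda^{\rm MD}=\frac1m(\mathbf 1+\eta a)+O(\|a\|^2),\qquad \hat\lambda^{\rm lin}=\frac1m\Big(\mathbf 1+\frac a{m+1}\Big)+O(\|a\|^2).
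$$

These agree to first order when $\eta=1/(m+1)$. For $m\ge2$ there are nonzero choices of $a$, so this value of $\eta$ is the only one. ∎

*Proof of Corollary 1.* On any probability space, let $f$ be a random probability vector. Suppose that $w\ge0$, $\mathbf Ew>0$, $\mathbf Ew_0=1$ and $|w-w_0|\le\tau$. Then $M=\mathbf E[wf]/\mathbf Ew$ is a probability vector, and

$$
\big\|M-\mathbf E[w_0f]\big\|_1=\big\|\mathbf E[(w-w_0)(f-M)]\big\|_1\le2\tau.\tag{5}
$$

Put $a_i=m\gamma_i-\mathbf 1$, $a=\sum_{i>m}a_i$ and $\eta=1/(m+1)$. Then $a$ has sum zero and $\|a\|_\infty\le\rho$. By (2), $\tilde\lambda=\mathrm{softmax}(\eta a)$.

The true likelihood is proportional to $w=\prod_{i>m}(1+\langle a_i,\lambda\rangle)$. Expanding the product gives

$$
|w-1-\langle a,\lambda\rangle|\le e^\rho-1-\rho\le\rho^2 .
$$

Apply (5) with $f=\lambda$ and $w_0=1+\langle a,\lambda\rangle$. By (4), $\hat\lambda^{\rm Bayes}$ is within $2\rho^2$ of $(\mathbf 1+\eta a)/m$.

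Next take $g$ uniform on $[m]$, with $f=e_g$, $w=e^{\eta a(g)}$ and $w_0=1+\eta a(g)$. By (5), $\tilde\lambda$ is within $2\eta^2\rho^2\le\rho^2$ of the same vector. This proves the first claim. The second follows from (3), since the rows of $\pi$ are probability vectors. ∎
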